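# Fundamental Limits in Multi-image Alignment of Aliased Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** For band-limited images, Aguerrebere, Delbracio, Bartesaghi and Sapiro found that pairwise alignment is optimal at high signal-to-noise ratio (SNR). We determine what replaces this conclusion under aliasing. The image is a periodic Gaussian field with a known, positive, isotropic spectrum that decays like $|\omega|^{-\alpha}$. It is seen in $K+1$ frames of $N_p$ pixels, with independent uniform shifts and noise variance $\sigma^2\le1$. Let $M\asymp\min\{K,(K/\sigma^2)^{2/\alpha}\}$. For $\alpha>2$, every estimator has mean squared error at least of order $\log(2+M)/(N_pM)$. Suppose further that $\alpha>4$ and that the covariance of two frames determines their shift stably. Then, in the limit of large images, the optimal error is of order $(\sigma^2+\log(2+M)/M)/N_p$, uniformly in $K$ and $\sigma$, and we find the exact constants when $1\ll M\ll K$. In this setting the error at vanishing noise decays like $\log K/K$. Approaching the alias-free Cramér–Rao bound takes on the order of $\mathrm{SNR}^{\alpha/2-1}(\log\mathrm{SNR})^{\alpha/2}$ frames.

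## I. Introduction

Burst photography, astronomical co-addition and super-resolution all start by estimating the translations between frames. The frames are often undersampled, and super-resolution is useful precisely because they are. How accurately can such frames be aligned, and how many are needed?

For frames sampled at the Nyquist rate, Aguerrebere *et al.* [1] derived Cramér–Rao bounds (CRB) and Ziv–Zakai bounds as functions of the number of frames. At high SNR all their bounds reduce to
$$\frac{4}{N_p\,\mathrm{SNR}},\tag{1}$$
where the SNR is the ratio of gradient energy to noise power. Their experiments, and those in [2], show that pairwise maximum likelihood reaches (1). Additional frames then help only below an SNR threshold.

Joint registration is known to help under aliasing. Robinson and Milanfar [3] derived the Fisher matrix for undersampled frames, and a joint estimator was developed in [4]. Vandewalle *et al.* [5] studied joint registration and reconstruction of aliased signals with finitely many coefficients. Uss *et al.* [6] computed a CRB for pairs of fractional Brownian textures. To our knowledge, the rate at which the optimal error decreases with the number of aliased frames has not been determined.

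Three ideas from other fields underlie our analysis. Astronomers know that undersampling causes position errors that depend on the location within the pixel [7]. A deformation of an isotropic Gaussian field can be estimated from the local anisotropy it creates [8], and the Fourier coupling (8) below is familiar from lensing reconstruction [9]. Finally, displacements in a two-dimensional elastic solid have logarithmically large variance [10].

In this work, we keep the Gaussian image model and the uniform shift prior of [1], and replace the band limit by a power-law tail $|\omega|^{-\alpha}$. For $\alpha>2$ we prove a lower bound for all estimators and all image sizes. For $\alpha>4$, which is exactly the range where the SNR is finite, we match it for large images under an identifiability condition. The optimal error is then governed by (1) plus an aliasing term. That term comes from collective errors, in which frames with similar sub-pixel positions are misplaced together.

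Section II states the problem. Sections III and IV give the bounds, and Section V compares them with (1). Section VI presents an estimator that attains them, and Section VII concludes. The proofs are in the appendices.

## II. Aliased registration: an estimation problem

Table I lists the main symbols.

| Symbol | Meaning |
|---|---|
| $n=K+1$, $N_p=m^2$ | Numbers of frames and of pixels per frame |
| $S$, $\alpha$, $A$ | Spectrum, tail exponent, tail amplitude |
| $L$, $M$ | Numbers of usable spectral bands, Eq. (3) |
| $J$ | Fisher information per pixel, Eq. (5) |
| $\mathrm{EMSE}^*$ | Optimal expected mean squared error |
| $\mathcal E(K,\sigma)$ | Limit of $N_p\,\mathrm{EMSE}^*$ for large images |

*Table I. Notation.*

### A. Image model

Let $u$ be a centered, $m$-periodic Gaussian field on $\mathbb R^2$ with covariance
$$r_m(x)=\frac1{N_p}\sum_{\omega\in\Omega}S(\omega)e^{i\omega\cdot x},\qquad\Omega=\tfrac{2\pi}m\mathbb Z^2 .$$
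We observe
$$z_j(p)=u(p+\tau_j)+\sigma\xi_j(p),\qquad p\in(\mathbb Z/m\mathbb Z)^2,\quad j=0,\dots,K.\tag{2}$$
Here $\tau_0=0$, the other shifts are uniform on $[0,D]^2$ for an integer $D\ge1$, and the $\xi_j(p)$ are standard Gaussian. The image, the shifts and the noise variables are all independent. Both $S$ and $\sigma\in(0,1]$ are known. Let $r(x)=(2\pi)^{-2}\int S(\omega)e^{i\omega\cdot x}d\omega$. We use two assumptions.

**(A1) Power-law tail.** $S(\omega)=s(|\omega|)$, where $s$ is positive and $C^1$ on $[0,\infty)$. As $t\to\infty$, $t^\alpha s(t)\to A>0$ and $ts'(t)/s(t)\to-\alpha$.

**(A2) Two frames can be aligned.** For some finite $\mathcal P\subset\mathbb Z^2$ and $c_0>0$,
$$\sum_{p\in\mathcal P}|r(p+x)-r(p+y)|^2\ge c_0|x-y|^2\qquad(x,y\in[0,D]^2).$$

Let $\alpha>4$. By compactness, (A2) holds whenever $x\mapsto(r(p+x))_{p\in\mathbb Z^2}$ is injective with injective differential. The Matérn spectra $A(\lambda^2+|\omega|^2)^{-\alpha/2}$ satisfy it by trilateration, since their covariances have negative radial derivative. By the sampling theorem, so does any nonzero $C^1$ spectrum supported in the Nyquist disc. The condition is stable under small $C^1$ perturbations of $r$. Hence a radial band-limited $C^1$ spectrum plus an arbitrarily weak Matérn component satisfies both assumptions.

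For $\alpha>4$, put $\gamma=(2\pi)^{-2}\int\omega_x^2S(\omega)\,d\omega$. The SNR in (1) is $\mathrm{SNR}=2\gamma/\sigma^2$. For $\alpha>2$, define
$$R=\Big(\frac{An}{\sigma^2}\Big)^{1/\alpha},\qquad L=\frac{R^2}{4\pi},\qquad M=\min(n,L).\tag{3}$$
The spectrum meets the noise level $\sigma^2/n$ near frequency $R$. Thus $L$ counts the Nyquist-sized bands above that level, and $n$ frames can separate at most $n$ of them.

The positive constants $c,C$, and those implied by $\asymp$, depend only on $S$ and $D$.

### B. Performance evaluation

As in [1], the error is measured per coordinate and averaged over the prior:
$$\mathrm{EMSE}^*=\inf_{\hat\tau}\frac1{2K}\sum_{j=1}^K\mathbb E|\hat\tau_j-\tau_j|^2 .$$
The infimum is over all estimators, biased or not.

Let $\Lambda=2\pi\mathbb Z^2$. Sampling merges the frequencies in each of the $N_p$ cosets $\theta\in\Omega/\Lambda$. We write $\operatorname{av}$ for the average over cosets. The discrete Fourier transform splits the covariance of the data into $n\times n$ blocks
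$$\Sigma=FF^*+\sigma^2I,\qquad F_{j\omega}=\sqrt{S(\omega)}\,e^{i\omega\cdot\tau_j}\quad(\omega\in\theta),\tag{4}$$
whose dependence on $\theta$ we suppress. For $\alpha>4$, the derivative in a direction $v=(v_0,\dots,v_K)$ is
$$\dot\Sigma[v]_{jl}=\sum_{\omega\in\theta}iS(\omega)\,\omega\cdot(v_j-v_l)\,e^{i\omega\cdot(\tau_j-\tau_l)} .$$
The Fisher information in that direction is $N_pJ(v)$, where
$$J(v)=\langle\mathcal Lv,\mathcal Lv\rangle,\qquad\mathcal Lv=\Sigma^{-1/2}\dot\Sigma[v]\Sigma^{-1/2},\qquad\langle X,Y\rangle=\tfrac12\operatorname{av}\operatorname{tr}X^*Y.\tag{5}$$
We extend $\mathcal L$ linearly to complex $v$. We also write $J$ for the real $2n\times2n$ matrix of this form, $J^+$ for its pseudoinverse, and $J_0$ for its restriction to $v_0=0$.

Revealing $u$ can only increase the information, so
$$J(v)\le\frac{\gamma_m}{\sigma^2}|v|^2,\qquad\gamma_m=\frac1{N_p}\sum_{\omega\in\Omega}\omega_x^2S(\omega)\longrightarrow\gamma.\tag{6}$$

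## III. Performance bounds: finite image size

**Theorem 1.** *Assume (A1) with $\alpha>2$. For all $m\ge1$, $K\ge1$ and $0<\sigma\le1$,*
$$\mathrm{EMSE}^*\ge\frac c{N_p}\,\frac{\log(2+M)}M .\tag{7}$$
*If $\alpha>4$, then also $\mathrm{EMSE}^*\ge c\sigma^2/N_p$.*

The proof is in Appendix B. Taking $K=1$ shows that any method estimating $\tau_j$ from $z_0$ and $z_j$ alone has error at least $c/N_p$, however small the noise.

**Warps of the pixel.** The difficult directions are $v=\phi(\tau):=(\phi(\tau_j))_j$, where
$$\phi(x)=\sum_{q\in\Lambda\setminus0}\hat\phi_qe^{iq\cdot x}$$
is a vector field with the period of one pixel. Moving the frames in this way has the same effect as warping the image by $x\mapsto x+\phi(x)$. Substituting into $\dot\Sigma$, and reindexing $\omega\to\omega+q$ in the term containing $v_l$, gives $\dot\Sigma[\phi(\tau)]=FB_\phi F^*$ with
$$(B_\phi)_{\omega+q,\omega}=i\hat\phi_q\cdot\left[\omega\sqrt{\frac{S(\omega)}{S(\omega+q)}}-(\omega+q)\sqrt{\frac{S(\omega+q)}{S(\omega)}}\right].\tag{8}$$
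For $|\omega|\gg|q|$ the two terms nearly cancel, so a slowly varying warp yields information only of order $M\int|\nabla\phi|^2$. In two dimensions, a point can be displaced by a fixed amount with logarithmically small $\int|\nabla\phi|^2$. This is the source of the logarithm in (7).

## IV. Performance bounds: large images

**Theorem 2.** *Assume (A1) with $\alpha>4$, and (A2). For all $K\ge1$ and $0<\sigma\le1$, the limit $\mathcal E(K,\sigma)=\lim_{m\to\infty}N_p\,\mathrm{EMSE}^*$ exists, and*
$$\mathcal E(K,\sigma)\asymp\sigma^2+\frac{\log(2+M)}M .$$

When frames outnumber bands, the constants are explicit.

**Theorem 3.** *Under the same assumptions, let $K$ and $\sigma\le1$ vary so that $L\to\infty$ and $L/K\to0$. Then*
$$\mathcal E(K,\sigma)=(1+o(1))\left(\frac4{\mathrm{SNR}}+\kappa_\alpha\frac{\log L}L\right),\tag{9}$$
*where*
$$\kappa_\alpha=\frac{16(\alpha^2-2\alpha+2)\sin(2\pi/\alpha)}{\pi^2(\alpha-2)^2(3\alpha^2-8\alpha+8)} .$$

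The proofs are in Appendices C–E. The first term of (9) is exactly the bound (1).

**Origin of the constant.** We show that $J$ acts on slow warps as the energy of an elastic sheet. A unit wave of frequency $q$ has mean information asymptotic to $\beta_\parallel L|q|^2$ if it is longitudinal and $\beta_\perp L|q|^2$ if it is transverse, where
$$\beta_\parallel=\frac{I_\alpha(3\alpha^2-8\alpha+8)}{16},\qquad\beta_\perp=\frac{I_\alpha\alpha^2}{16},\qquad I_\alpha=\int_0^\infty\frac{dt}{(1+t^{\alpha/2})^2}=\frac{2\pi(\alpha-2)}{\alpha^2\sin(2\pi/\alpha)}.\tag{10}$$
Waves beyond the frequency $Q=L^{1/(\alpha-2)}$ contribute only $O(1/L)$ to the error. The others contribute
$$\sum_{q\in\Lambda,\ 0<|q|\le Q}\frac{\beta_\parallel^{-1}+\beta_\perp^{-1}}{L|q|^2}\sim\frac{\beta_\parallel^{-1}+\beta_\perp^{-1}}{2\pi L}\log Q=\kappa_\alpha\frac{\log L}L.\tag{11}$$

## V. Comparison of performance bounds

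In this section we keep the assumptions of Theorem 2 and put $\nu=\alpha/2-1>1$. At high SNR there are three regions.

**i) Few frames** ($K\lesssim\mathrm{SNR}^{1/\nu}$). Here $\mathcal E\asymp\log(2+K)/K$. The rate depends on neither the noise nor the smoothness of the image.

**ii) Intermediate** ($\mathrm{SNR}^{1/\nu}\lesssim K\lesssim\mathrm{SNR}^\nu\log^{\nu+1}\mathrm{SNR}$). Here $\mathcal E\asymp(K\,\mathrm{SNR})^{-2/\alpha}\log(K\,\mathrm{SNR})$. Aliasing still dominates, and the rate depends only on the product $K\,\mathrm{SNR}$.

**iii) Many frames** ($K\gg\mathrm{SNR}^\nu\log^{\nu+1}\mathrm{SNR}$). The alias-free bound (1) is attained.

**Corollary 4.** *Under the assumptions of Theorem 2, fix $\varepsilon>0$ and let $K_\varepsilon$ be the least $K$ with $\mathcal E(K,\sigma)\le4(1+\varepsilon)/\mathrm{SNR}$. As $\sigma\to0$,*
$$K_\varepsilon\sim\frac{2\gamma}A\Big(\frac{\pi\kappa_\alpha}\varepsilon\Big)^{\alpha/2}\mathrm{SNR}^{\alpha/2-1}(\log\mathrm{SNR})^{\alpha/2}.$$

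In the band-limited model of [1], a high SNR makes additional frames unnecessary. With a power-law tail, however weak, the number of frames needed to reach the same bound grows faster than the SNR.

## VI. Tightness of the performance bounds

The limit $\mathcal E$ is attained by Le Cam's classical one-step construction.

1. For each $j$, compute $\hat r_j(p)=N_p^{-1}\sum_{p'}z_j(p'+p)z_0(p')$ for $p\in\mathcal P$. Let $\tilde\tau_j$ minimize $\sum_{p\in\mathcal P}|\hat r_j(p)-r_m(p+x)|^2$ over $x\in[0,D]^2$.
2. Let $U(t)$ be the gradient of the joint log-likelihood at $t$, divided by $N_p$. Return $\hat\tau=\tilde\tau+J_0(\tilde\tau)^{-1}U(\tilde\tau)$.

**Proposition 5.** *Assume (A1) with $\alpha>4$, and (A2). For fixed $K$ and $\sigma$, the limit $\mathcal E$ exists, is attained by $\hat\tau$, and satisfies*
$$\mathcal E(K,\sigma)=\lim_{m\to\infty}\frac1K\mathbb E\operatorname{tr}J^+\le C.\tag{12}$$

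The proof is in Appendix C. The main work, in Appendix D, is to evaluate this trace as $K$ and $\sigma$ vary.

## VII. Conclusions

The optimality of pairwise alignment at high SNR depends on the band limit. For Gaussian images with a power-law tail, finite gradient energy and identifiable shifts, the optimal large-image error contains an additional term of order $\log(2+M)/(N_pM)$.

Three questions remain open. Our upper bounds let $N_p\to\infty$ first, and do not say how large the image must be. In region (i) we obtain the rate but not the constant. For $2<\alpha\le4$ we prove only the lower bound.

## Appendix A. Warp and sampling operators

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\delta_\omega,\delta_j$ for coordinate vectors. Let $|\phi|_t^2=\sum_q|q|^{2t}|\hat\phi_q|^2$. All estimates are uniform in $\theta$.

Split $B_\phi=B'_\phi+B''_\phi$, where $B'_\phi$ keeps the entries of (8) with $|\omega|\ge2|q|$.

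**Lemma 6.** *(a) The entries of $B'_\phi$ are at most $C|q||\hat\phi_q|$ in modulus. As $|\omega|/|q|\to\infty$, they equal*
$$i\hat\phi_q\cdot\Big[\alpha\frac{(q\cdot\omega)\,\omega}{|\omega|^2}-q+o(|q|)\Big].$$
*(b) $B''_\phi=Z_1+Z_2^*$, where $|Z_l\delta_\omega|^2\le C|\omega|^2S(\omega)|\phi|_{\alpha/2}^2$ for $l=1,2$. For $\alpha>4$, it follows that $\|B''_\phi\|_{\rm HS}\le C|\phi|_{\alpha/2}$.*

*Proof.* By (A1), $|\nabla\log S(\omega)|\le C/|\omega|$. Hence $\sqrt{S(\omega+q)/S(\omega)}=1+O(|q|/|\omega|)$ for $|\omega|\ge2|q|$, and likewise for the reciprocal. As $|\omega|/|q|\to\infty$, this square root equals $1-\frac\alpha2\,q\cdot\omega/|\omega|^2+o(|q|/|\omega|)$. This gives (a).

For (b), let $Z_1$ and $Z_2^*$ collect the first and second terms of (8). When $|\omega|<2|q|$, both $1/S(\omega)$ and $1/S(\omega+q)$ are at most $C|q|^\alpha$. Now sum the squared entries over $q$. ∎

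Next define
$$T=\Sigma^{-1/2}F,\qquad g_j=F^*\delta_j,\qquad G=\sigma^{-2}\sum_jg_jg_j^*,\qquad P=T^*T=I-(I+G)^{-1}.$$
Then $0\le P\le I$. Let $P^{(j)}$ be $P$ with frame $j$ omitted, and let
$$\ell_j=\sigma^{-2}g_j^*(I-P)g_j=(FF^*\Sigma^{-1})_{jj}\in[0,1].$$
Let $W$ be diagonal with entries $w(\omega)=nS(\omega)/(nS(\omega)+\sigma^2)$. Since $w(\omega)\le\min(1,CR^\alpha|\omega|^{-\alpha})$ and $R\ge c$, we have $\operatorname{tr}W\le CL$.

**Translation invariance.** Adding an integer vector to one shift changes neither $J$ nor $P$. Adding $t$ to all shifts leaves $J$ unchanged and multiplies $P_{\omega\omega'}$ by $e^{i(\omega'-\omega)\cdot t}$. To compute the law of $J$, we may therefore take all $n$ shifts independent and uniform modulo $\mathbb Z^2$. We do so in the next lemma and in Appendix D. Then $\mathbb EP$ and $\mathbb EP^{(j)}$ are diagonal.

**Lemma 7.**

*(a) $P-P^{(j)}$ is positive semidefinite, with trace at most $\ell_j$.*

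*(b) $\mathbb E\operatorname{tr}P=\sum_j\mathbb E\ell_j\le CM$.*

*(c) $\mathbb E\|P-W\|_{\rm HS}^2\le CL^2/n$ and $\sum_j\mathbb E\ell_j^2\le CL^2/n$.*

*Proof.* (a) Put $y=(I-P^{(j)})g_j/\sigma$ and $t=g_j^*y/\sigma$. The Sherman–Morrison formula gives $P-P^{(j)}=yy^*/(1+t)$ and $\ell_j=t/(1+t)$. Moreover $|y|^2\le t$.

(b) The rank of $P$ is at most $n$. Operator concavity of $x/(1+x)$ gives $\mathbb EP\le W$.

(c) Put $h_j=\sigma^{-1}(I-W)^{1/2}g_j$ and $\Delta=\sum_jh_jh_j^*-W$. Then $\mathbb E\Delta=0$ and $|h_j|^2=\operatorname{tr}W/n$. By independence, $\mathbb E\|\Delta\|_{\rm HS}^2\le(\operatorname{tr}W)^2/n$. Also,
$$W-P=(I-W)^{1/2}\big[(I+\Delta)^{-1}-I\big](I-W)^{1/2},\qquad(FF^*\Sigma^{-1})_{jl}=h_j^*(I+\Delta)^{-1}h_l .$$
Split both expressions into a regular part, from the eigenvalues of $\Delta$ that are at least $-1/2$, and an exceptional part. The exceptional parts have rank at most $4\|\Delta\|_{\rm HS}^2$.

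The regular part of $W-P$ has Hilbert–Schmidt norm at most $2\|\Delta\|_{\rm HS}$ and operator norm at most $1$. Since $\|W-P\|\le1$, the exceptional part has operator norm at most $2$. Thus $\|W-P\|_{\rm HS}\le6\|\Delta\|_{\rm HS}$.

Both parts of $FF^*\Sigma^{-1}$ lie between $0$ and $I$, and the regular part has diagonal entries at most $2|h_j|^2$. Thus $\sum_j\ell_j^2\le8(\operatorname{tr}W)^2/n+8\|\Delta\|_{\rm HS}^2$. ∎

## Appendix B. Lower bound: finite image size

We use a weighted van Trees inequality [11], [12]. Let $v(\tau)$ be a $C^1$ vector field such that $v_0=0$, and $v_j=0$ whenever $\tau_j$ is on the boundary of $[0,D]^2$. For each scalar coordinate $\iota$, integration by parts gives
$$\mathbb E\big[(\hat\tau_\iota-\tau_\iota)(N_p\,v\cdot U(\tau)+\operatorname{div}v)\big]=\mathbb Ev_\iota .$$
The score has conditional mean zero, so Cauchy–Schwarz yields
$$\mathbb E(\hat\tau_\iota-\tau_\iota)^2\ge\frac{(\mathbb Ev_\iota)^2}{N_p\,\mathbb EJ(v)+\mathbb E(\operatorname{div}v)^2}.\tag{13}$$

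By symmetry it suffices to treat the first coordinate of $\tau_1$. Assume first that $\alpha>4$. Fix a nonzero smooth $\chi$ with $0\le\chi\le1$, supported in $[\frac14,\frac34]^2$. Taking $v_1=(\chi(\tau_1),0)$ and all other $v_j=0$ in (13), and using (6), gives the bound $c\sigma^2/N_p$.

**The warp.** Fix a smooth divergence-free field $\varphi$, supported in $|x|<1/8$ and equal to $(1,0)$ on $|x|\le1/16$. A rotated gradient of a cut-off linear function has these properties. Put
$$t=\alpha/2+3,\qquad b=\Big\lceil\frac{\log_2(2+M)}{4t}\Big\rceil,$$
and let $\phi$ be the $\mathbb Z^2$-periodization of $b^{-1}\sum_{l=0}^{b-1}\varphi(2^lx)$. It has mean zero, and $\phi(0)=(1,0)$. The gradients of the summands live on disjoint annuli and have equal $L^2$ norms. Therefore
$$|\phi|_1^2\le C/b,\qquad|\phi|_t^2\le C2^{2tb}\le C\sqrt{2+M}.\tag{14}$$

Take $v_j=\chi(\tau_1)\phi(\tau_j-\tau_1)$. This vanishes whenever $\tau_j$ has an integer coordinate, so (13) applies. Because $\phi$ is divergence-free, $\operatorname{div}v=\partial_x\chi(\tau_1)$. The numerator of (13) and the second term of its denominator are thus constants.

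**Its information.** Translate all shifts by $-\tau_1$. Frame 1 is then at the origin, and the others are independent and uniform modulo $\mathbb Z^2$. Using $\|T\|\le1$ and Lemma 7(a),
$$J(v)\le\operatorname{av}\Big[\operatorname{tr}\big(B'_\phi P^{(1)}(B'_\phi)^*\big)+\|B'_\phi\|^2+\|B''_\phi\|_{\rm HS}^2\Big].$$
The operator $\mathbb EP^{(1)}$ is diagonal with trace at most $CM$, and each column of $B'_\phi$ has squared norm at most $C|\phi|_1^2$. So the first term has mean at most $CM|\phi|_1^2$. Next, $\|B'_\phi\|\le C\sum_q|q||\hat\phi_q|\le C|\phi|_t$.

For the last term we use only the crude bounds $c(1+|\omega|)^{-\alpha-2}\le S\le C$. Each $q$ contributes at most $C|q|^2$ entries to $B''_\phi$, each of squared modulus at most $C|q|^{\alpha+4}|\hat\phi_q|^2$. Hence $\|B''_\phi\|_{\rm HS}\le C|\phi|_t$.

By (14) and $M\ge c$, we obtain $\mathbb EJ(v)\le CM/\log(2+M)$. Now (13) gives (7).

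**Rough images.** For $2<\alpha\le4$, apply the same argument to $S_\eta=S/(1+\eta|\omega|^2)$ with $0<\eta\le1$, keeping the original $M$ and $t$. This spectrum has tail exponent $\alpha+2>4$. The constants in the proof of (7) depend only on the bounds
$$|\nabla\log S_\eta|\le C/|\omega|,\qquad c(1+|\omega|)^{-\alpha-2}\le S_\eta\le S,$$
which are uniform in $\eta$. As $\eta\to0$, the law of the data converges in total variation. Estimators may be restricted to $[0,D]^{2K}$, so the loss is bounded and (7) passes to the limit. This proves Theorem 1. ∎

## Appendix C. Reduction to the Fisher information

From now on $\alpha>4$ and (A2) holds. Since $\nabla r_m\to\nabla r$ locally uniformly, (A2) holds for $r_m$ with constant $c_0/2$ once $m\ge m_0(S,D)$. We assume this, and that the points of $\mathcal P$ are distinct modulo $m$.

The next lemma shows that smooth warps account for all the difficult directions.

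**Lemma 8.** *For every $\tau$, each real $v$ has a decomposition $v_j=\bar v+\phi(\tau_j)+e_j$, linear in $v$. Here $\bar v$ is constant, $\phi$ is real and $\mathbb Z^2$-periodic with mean zero, and*
$$|\phi|_{\alpha/2}^2+\sigma^{-2}|e|^2\le CJ(v).\tag{15}$$

*Proof.* Translate so that $\tau_0=0$. Let $y=\dot\Sigma[v]\delta_0$, so that
$$y_j=(v_j-v_0)\cdot d_\theta(\tau_j),\qquad d_\theta(x)=\sum_{\omega\in\theta}i\omega S(\omega)e^{i\omega\cdot x}.$$
Write $y=F\zeta+\epsilon$ with $\zeta=F^*\Sigma^{-1}y$ and $\epsilon=\sigma^2\Sigma^{-1}y$. Then
$$|\zeta|^2+\sigma^{-2}|\epsilon|^2=y^*\Sigma^{-1}y\le\Sigma_{00}\|\mathcal Lv\|_{\rm HS}^2\le C\|\mathcal Lv\|_{\rm HS}^2.\tag{16}$$
With $f_\theta(x)=\sum_{\omega\in\theta}\sqrt{S(\omega)}\zeta_\omega e^{i\omega\cdot x}$, we have $y_j=f_\theta(\tau_j)+\epsilon_j$. Multiply by $\overline{d_\theta(\tau_j)}$ and average over $\theta$:
$$H(\tau_j)(v_j-v_0)=\operatorname{av}(\overline{d_\theta}f_\theta)(\tau_j)+\operatorname{av}\big(\overline{d_\theta(\tau_j)}\,\epsilon_j\big).$$
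Here, by Parseval's identity and (A2),
$$H(x)=\operatorname{av}\overline{d_\theta(x)}d_\theta(x)^T=\sum_{p\bmod m}\nabla r_m(x+p)\nabla r_m(x+p)^T\ge cI .$$

Represent $\theta$ by a point of $[-\pi,\pi)^2$. The functions $e^{-i\theta\cdot x}f_\theta$ and $e^{-i\theta\cdot x}d_\theta$ are $\mathbb Z^2$-periodic. Their Sobolev norms of order $\alpha/2$ are at most $C|\zeta|$ and $C$ respectively, the latter because $\sum_{\omega\in\theta}(1+|\omega|)^{2-\alpha}\le C$.

On the two-dimensional torus, a Sobolev space of order greater than one is a Banach algebra of continuous functions, and composition with a smooth function preserves its bounded sets [13, Ch. 13]. Hence $H^{-1}$ has Sobolev norm at most $C$.

Let $\phi$ be the real part of $H^{-1}\operatorname{av}(\overline{d_\theta}f_\theta)$, and let $e_j$ be the real part of $H(\tau_j)^{-1}\operatorname{av}(\overline{d_\theta(\tau_j)}\epsilon_j)$. Move the mean of $\phi$ into the constant. Then (16) and Cauchy–Schwarz give (15). ∎

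**Proof of Proposition 5.** Lemma 8 gives $|v_j-v_0|^2\le CJ(v)$. So the kernel of $J$ consists of the constant vectors, and the diagonal entries of $J_0^{-1}$ are at most $C$. As $m\to\infty$, the Riemann sums $J_0(\tau)$ converge uniformly to a continuous invertible matrix $J_\infty(\tau)$.

In (13), first let $m\to\infty$. Then let $v$ approach column $\iota$ of $J_\infty^{-1}$ in $L^2$, through smooth compactly supported fields. This gives
$$\liminf_m N_p\,\mathrm{EMSE}^*\ge\frac1{2K}\mathbb E\operatorname{tr}J_\infty^{-1}.$$

For the upper bound, implied constants may depend on $K$ and $\sigma$, but not on $m$ or $\tau$. The covariance of the data, its inverse and its first two derivatives are bounded in operator norm. The second derivatives are Hölder continuous of any order $0<\eta<\min(1,\alpha-4)$.

The quantities $\hat r_j(p)-r_m(p+\tau_j)$, $U(\tau)$ and $\nabla U(\tau)+J_0(\tau)$ are $N_p^{-1}$ times centered Gaussian quadratic forms of bounded operator norm in $nN_p$ variables. They are therefore $O(N_p^{-1/2})$ in every moment norm. By (A2), so is $\tilde\tau-\tau$. Also,
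$$\|\nabla U(t)-\nabla U(\tau)\|=O\big(|t-\tau|^\eta(1+|z|^2/N_p)\big).$$
Taylor expansion now gives, in $L^2$ and uniformly in $\tau$,
$$\hat\tau-\tau=J_0(\tau)^{-1}U(\tau)+O(N_p^{-(1+\eta)/2}).$$
The leading term has covariance $J_0^{-1}/N_p$, which matches the lower bound.

Finally, given $\tau$, let $V\sim\mathcal N(0,J^+)$. Then $(V_j-V_0)_{j\ge1}$ has covariance $J_0^{-1}$, and $\sum_jV_j=0$. The law of $J$ is invariant under permutations of all $n$ frames. Hence
$$\frac{\mathbb E\operatorname{tr}J_0^{-1}}{2K}=\frac{\sum_{j,l}\mathbb E|V_j-V_l|^2}{2nK}=\frac{\mathbb E|V|^2}K,$$
which proves (12). ∎

## Appendix D. Exact asymptotic error

We prove Theorem 3 by evaluating (12). Here $o(1)$ refers to $L\to\infty$ and $L/n\to0$. It is uniform in $m\ge m_0$, in $\theta$, and in $0<|q|\le Q=L^{1/(\alpha-2)}$. Note that $Q/R\to0$, because $\alpha>4$.

**Step 1: information in slow warps.** A mode is a pair $k=(q,a)$, with $q\in\Lambda\setminus0$ and $a\in\{q/|q|,\,q^\perp/|q|\}$. Write $\beta_k$ for $\beta_\parallel$ or $\beta_\perp$ accordingly. Set
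$$\psi_k(x)=ae^{iq\cdot x},\qquad B'_k=B'_{\psi_k},\qquad X_k=TB'_kT^*,$$
$$\Gamma_{kk'}=\langle X_k,X_{k'}\rangle=\tfrac12\operatorname{av}\operatorname{tr}\big((B'_k)^*PB'_{k'}P\big).$$
By Lemma 6, $\|X_k\|\le\|B'_k\|\le C|q|$. We claim that for $|q|\le Q$ and every $k'=(q',a')$,
$$\mathbb E\Gamma_{kk'}=\mathbf 1_{q=q'}\,L|q|^2\big(\beta_k\mathbf 1_{a=a'}+o(1)\big),\qquad\operatorname{Var}\Gamma_{kk'}\le C|q|^2|q'|^2\frac{L^2}n.\tag{17}$$

A common translation by $t$ multiplies $\Gamma_{kk'}$ by $e^{i(q'-q)\cdot t}$, so the mean vanishes unless $q=q'$. For $q=q'$, Lemma 7(c) and $\|W\|_{\rm HS}^2\le CL$ show that replacing $P$ by $W$ changes the mean by at most
$$C|q|^2\big(L^2/n+L^{3/2}/\sqrt n\big)=o(L|q|^2).$$
After this replacement, the trace is
$$\sum_{\omega\in\theta}w(\omega)w(\omega+q)\,\overline{(B'_k)_{\omega+q,\omega}}\,(B'_{k'})_{\omega+q,\omega}.$$
With $\omega=Ry$, this is a Riemann sum of mesh $2\pi/R$, dominated by $C|q|^2\min(1,|y|^{-\alpha})$. Away from $y=0$, the product of weights tends to $(1+|y|^\alpha)^{-2}$.

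Let $\vartheta$ be the angle from $q$ to $\omega$. By Lemma 6(a), the entries divided by $i|q|$ tend to $\alpha\cos^2\vartheta-1$ for longitudinal modes and to $\alpha\cos\vartheta\sin\vartheta$ for transverse modes. These two functions are orthogonal on the circle, with mean squares $(3\alpha^2-8\alpha+8)/8$ and $\alpha^2/8$. Since $(R/2\pi)^2\int(1+|y|^\alpha)^{-2}dy=LI_\alpha$, we obtain the mean in (17).

For the variance we use the Efron–Stein inequality [14, Thm. 3.1]. It gives $\operatorname{Var}\Gamma\le\sum_j\mathbb E|\Gamma-\Gamma^{(j)}|^2$ whenever $\Gamma^{(j)}$ does not depend on $\tau_j$. By Lemma 7(a), replacing $P$ by $P^{(j)}$ changes $\Gamma_{kk'}$ by at most $C|q||q'|\operatorname{av}\ell_j$. Lemma 7(c) completes the proof of (17).

**Step 2: information in a single frame.** Let $v$ equal a unit vector $a$ at frame $j$ and zero elsewhere. We claim that
$$\sigma^2\,\mathbb EJ(v)\ge\gamma_m-o(1).\tag{18}$$
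Put $\dot g_\omega=-i(a\cdot\omega)(g_j)_\omega$, so that $|\dot g|\le C$ and $\operatorname{av}|\dot g|^2=\gamma_m$. Then $\mathcal Lv=xy^*+yx^*$, with $x=\Sigma^{-1/2}\delta_j$ and $y=T\dot g$. We have
$$\sigma^2|x|^2=1-\ell_j,\qquad|y|^2=\dot g^*P\dot g,\qquad x^*y=\sigma^{-2}g_j^*(I-P)\dot g .$$
Cauchy–Schwarz gives $\sigma^2|x^*y|^2\le\ell_j\,\dot g^*(I-P)\dot g$. Hence
$$\frac{\sigma^2}2\|\mathcal Lv\|_{\rm HS}^2\ge\sigma^2\big(|x|^2|y|^2-|x^*y|^2\big)\ge\dot g^*P\dot g-\ell_j|\dot g|^2\ge\dot g^*P^{(j)}\dot g-C\ell_j .$$
Here $\mathbb E\ell_j\le CL/n=o(1)$. Next, use the least-squares identity
$$1-P^{(j)}_{\omega\omega}=\min_{(b_l)}\ \Big|\delta_\omega-\sum_{l\ne j}b_lg_l\Big|^2+\sigma^2\sum_{l\ne j}|b_l|^2 .$$
The choice $b_l=e^{i\omega\cdot\tau_l}/(K\sqrt{S(\omega)})$ bounds its mean by $C/(KS(\omega))$. Since $\tau_j$ is independent of $P^{(j)}$,
$$\mathbb E\,\dot g^*(I-P^{(j)})\dot g\le\sum_{\omega\in\theta}|\omega|^2\min\big(S(\omega),C/K\big)=o(1).$$
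This proves (18).

**Step 3: sampling slow warps.** Let $d\le CQ^2$ be the number of $q\in\Lambda$ with $|q|\le Q$, including $q=0$. Let $\mathsf E$ be the $d\times d$ matrix with entries $n^{-1}\sum_je^{i(q-q')\cdot\tau_j}$. It is a sum of independent positive semidefinite matrices of norm $d/n$, and its mean is $I$. The matrix Chernoff inequality [15, Thm. 1.1] therefore gives
$$\Pr(\|\mathsf E-I\|>\delta)\le2d\exp(-\delta^2n/3d),\qquad0<\delta<1.$$
Since $d\le Cn^{2/(\alpha-2)}$ and $\alpha>4$, the event $\mathcal G=\{\|\mathsf E-I\|\le1/\log n\}$ has probability $1-o(1/n)$.

**Step 4: lower bound.** Consider the modes with $|q|\le Q/\log L$. For these, $|q|^\alpha=o(L|q|^2)$. So Lemma 6(b) and (17) give
$$\mathbb EJ(\psi_k(\tau))\le(1+o(1))\beta_kL|q|^2 .$$
Let $y_k$ be $\psi_k(\tau)$ minus its mean over the frames. On $\mathcal G$, the Gram matrix of the $y_k$ has all eigenvalues $n(1+o(1))$. Indeed, it is a Schur complement of the Gram matrix of the $\psi_k(\tau)$ and the constants.

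By Cauchy–Schwarz, $y_k^*J^+y_k\ge|y_k|^4/J(\psi_k(\tau))$. The orthogonal complement of the $y_k$ and the constants has dimension at least $2K-2d$, and on it the form $J^+$ is at least $\sigma^2/\gamma_m$ by (6). Thus, on $\mathcal G$,
$$\operatorname{tr}J^+\ge(2K-2d)\frac{\sigma^2}{\gamma_m}+(1-o(1))\sum_k\frac n{J(\psi_k(\tau))}.$$
For a positive variable $Y$, we have $\mathbb E[\mathbf 1_{\mathcal G}/Y]\ge\Pr(\mathcal G)^2/\mathbb EY$. Using (11) and $\log(Q/\log L)\sim\log Q$, we obtain
$$\frac1K\mathbb E\operatorname{tr}J^+\ge(1-o(1))\Big(\frac{2\sigma^2}{\gamma_m}+\kappa_\alpha\frac{\log L}L\Big).\tag{19}$$

**Step 5: upper bound for each mode.** Given $\tau$, let $V\sim\mathcal N(0,J^+)$, and write $\mathbb E_V$ for the conditional expectation. The vector $V$ is a standard Gaussian combination of vectors whose images under $\mathcal L$ are orthonormal. Bessel's inequality therefore gives
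$$\mathbb E_V|\langle X_k,\mathcal LV\rangle|^2\le\Gamma_{kk}.\tag{20}$$
Similarly, for any real-linear, complex-valued functional $\lambda$,
$$|\lambda(v)|^2\le bJ(v)\ \text{ for all real }v\quad\Longrightarrow\quad\mathbb E_V|\lambda(V)|^2\le2b.\tag{21}$$

Decompose $v$ by Lemma 8 and expand $\phi=\sum_k\phi_k\psi_k$. Since $\sum_k|q||\phi_k|\le C|\phi|_{\alpha/2}$,
$$\mathcal Lv=\sum_{k'}\phi_{k'}X_{k'}+Y(v),\qquad Y(v)=TB''_\phi T^*+\mathcal Le .$$
Put $\dot F_{j\omega}=i(\omega\cdot e_j)F_{j\omega}$. Then $Y(v)=Y_1T^*+TY_2^*$, where $Y_l=TZ_l+\Sigma^{-1/2}\dot F$. By Lemma 6(b), (15) and $\Sigma\ge\sigma^2I$,
$$|Y_l\delta_\omega|^2\le C|\omega|^2S(\omega)J(v).$$

Let $\rho=L^{1/4}$. The columns of $Y_l$ with $|\omega|\le\rho$ form an operator of rank at most $C\rho^2$, hence of trace norm at most $C\rho\sqrt{J(v)}$. The remaining columns have Hilbert–Schmidt norm at most $C\rho^{2-\alpha/2}\sqrt{J(v)}$. Consequently,
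$$|\langle X_k,Y(v)\rangle|^2\le C\big(|q|^2\rho^2+\Gamma_{kk}\,\rho^{4-\alpha}\big)J(v).\tag{22}$$

Now take $v=V$ and $|q|\le Q$. We have
$$\sum_{k'}(\mathbb E\Gamma_{kk'})\phi_{k'}=\langle X_k,\mathcal LV\rangle-\langle X_k,Y(V)\rangle-\sum_{k'}(\Gamma_{kk'}-\mathbb E\Gamma_{kk'})\phi_{k'}.\tag{23}$$
We bound the mean squares of the three terms on the right, over both $\tau$ and $V$. The first is at most $(1+o(1))\beta_kL|q|^2$, by (20) and (17). The second is $o(L|q|^2)$, by (21) and (22). By Cauchy–Schwarz, (15), (21) and (17), the third is at most
$$C\sum_{k'}|q'|^{-\alpha}\operatorname{Var}\Gamma_{kk'}\le C|q|^2\frac{L^2}n\sum_{q'\ne0}|q'|^{2-\alpha}=o(L|q|^2).$$

By (17), the left side of (23) involves only the two modes of frequency $q$. It acts on them through the matrix $L|q|^2(\operatorname{diag}(\beta_\parallel,\beta_\perp)+o(1))$. Inverting this matrix gives
$$\mathbb E|\phi_k|^2\le\frac{1+o(1)}{\beta_kL|q|^2}\qquad(|q|\le Q).\tag{24}$$

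**Step 6: upper bound for the trace.** Split $\phi=\phi_{\le Q}+\phi_{>Q}$ by frequency. By (15) and (21), for every $\tau$ and $j$,
$$\mathbb E_V|\phi_{>Q}(\tau_j)|^2\le C\sum_{|q|>Q}|q|^{-\alpha}\le\frac CL,\qquad\mathbb E_V|\phi_{\le Q}(\tau_j)|^2\le C.$$
On $\mathcal G$, we have $|\phi_{\le Q}(\tau)|^2\le(1+o(1))\,n\sum_{|q|\le Q}|\phi_k|^2$. The complement of $\mathcal G$ contributes $o(1)$ to the mean. So (24) and (11) give
$$\mathbb E|\phi(\tau)|^2\le(1+o(1))\,n\kappa_\alpha\frac{\log L}L.\tag{25}$$

By (6) and (18), the eigenvalues of $\sigma^2J/\gamma_m$ lie in $[0,1]$, and their expected sum is at least $2n(1-\varepsilon^2)$ for some $\varepsilon=o(1)$. Let $\Pi$ be the spectral projection onto the eigenvalues in $(0,1-\varepsilon)$. Then $\mathbb E\operatorname{rank}\Pi\le2\varepsilon n$.

Since $\Pi$ annihilates constants, $\Pi V=\Pi\phi(\tau)+\Pi e$. Applying (15) and (21) to an orthonormal basis of its range gives $\mathbb E_V|\Pi e|^2\le C\sigma^2\operatorname{rank}\Pi$. Therefore
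$$\mathbb E\operatorname{tr}J^+=\mathbb E|V-\Pi V|^2+\mathbb E|\Pi V|^2\le\frac{2K\sigma^2}{(1-\varepsilon)\gamma_m}+\Big(\sqrt{\mathbb E|\phi(\tau)|^2}+C\sigma\sqrt{\varepsilon n}\Big)^2 .$$
Together with (25), this matches (19). Letting $m\to\infty$ and using (12) proves Theorem 3. ∎

## Appendix E. Uniform rate and number of frames

**Proof of Theorem 2.** The limit exists by Proposition 5, and the lower bound is Theorem 1. By Theorem 3, there is an $\varepsilon\in(0,1/2)$ such that
$$\mathcal E\le C\Big(\sigma^2+\frac{\log L}L\Big)\qquad\text{whenever }\varepsilon^{-1}\le L\le\varepsilon n.\tag{26}$$
Fix a large constant $M_*\ge\varepsilon^{-2}$. If $M\le M_*$, the bound $\mathcal E\le C$ in (12) suffices. If $M>M_*$ and $L\le\varepsilon n$, then $M=L$ and (26) applies.

In the remaining case, add independent noise to the data until $L=\varepsilon n$. The new variance is $An(4\pi\varepsilon n)^{-\alpha/2}$, which is at most $1/n$ when $M_*$ is large. Adding noise cannot decrease the optimal error. Hence (26) gives $\mathcal E\le C\log n/n\le C\log(2+M)/M$. ∎

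**Proof of Corollary 4.** By Theorem 2, any $K$ that meets the target has $L\ge M\ge c\,\mathrm{SNR}$. Since $n=\sigma^2(4\pi L)^{\alpha/2}/A$, throughout the range $L\ge c\,\mathrm{SNR}$ we have $L/n\le CL^{2-\alpha/2}\to0$. So (9) holds uniformly there.

Put $L_\varepsilon=\kappa_\alpha\,\mathrm{SNR}\log\mathrm{SNR}/(4\varepsilon)$. For each fixed $\delta>0$ and small $\sigma$, (9) shows that the target is met when $L\ge(1+\delta)L_\varepsilon$ and missed when $L\le(1-\delta)L_\varepsilon$. Substituting $L_\varepsilon$ into the formula for $n$ gives the result. ∎
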